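# Subpolynomial Complexity of Solution Paths via Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the whole solution path of $f+\lambda\Omega$ for a class of convex functions that contains the logistic, exponential, softmax and least-squares losses. Let $\epsilon$ be the required gradient norm, let $\mu\ge0$ be the modulus of strong convexity, and let $\kappa=1/\max\{\mu,\epsilon\}$. For bounded features and solutions, we show that $\kappa^{O(1/\log\log\kappa)}\log^2(1/\epsilon)$ Newton steps suffice, whatever the dimension and sample size. In particular, $\epsilon^{-o(1)}$ steps suffice without strong convexity. The exponent is optimal up to a constant factor: for class re-weighting in logistic regression, every randomized method using derivatives of a fixed order needs $\kappa^{c/\log\log\kappa}$ queries. We also determine how the exponent depends on the norm of the solutions. The upper bound represents the path as the image of a segment under a holomorphic flow of bounded energy, and proves a dimension-free bound on how much such a flow can fold a curve.

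## 1 Introduction

Choosing a penalty level, a class weight, or a trade-off between two objectives calls for the solutions of a one-parameter family of convex problems,

$$P(\lambda):\qquad \min_{x\in\mathbb R^d}\ \{F_\lambda(x):=f(x)+\lambda\,\Omega(x)\},\qquad \lambda\in\Lambda. \tag{1.1}$$

Following Liu and Grigas [8], we call a map $\hat x:\Lambda\to\mathbb R^d$ an *$\epsilon$-accurate solution path* if $\|\nabla F_\lambda(\hat x(\lambda))\|\le\epsilon$ for every $\lambda\in\Lambda$. We take $\Lambda=[1,2]$. A general range $[\lambda_{\min},\lambda_{\max}]$ reduces, after rescaling, to $\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil$ problems of this form.

Liu and Grigas discretize a differential equation satisfied by the path. Their Euler method uses $O(1/\epsilon)$ Hessians and their trapezoid method uses $O(1/\sqrt\epsilon)$. Both bounds also depend polynomially on the inverse modulus of strong convexity.

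One of their test problems, also studied by Dong, Grigas and Gupta [5], is *re-weighted logistic regression*:

$$f(x)=\sum_{i\in S_+}u_i\log(1+e^{-a_i^Tx}),\qquad \Omega(x)=\sum_{i\in S_-}u_i\log(1+e^{a_i^Tx}). \tag{1.2}$$

Here $S_+$ and $S_-$ are the two classes, $\|a_i\|\le1$, and we allow sample weights $u_i\ge0$ that sum to one in each class. Neither function is strongly convex, so the guarantees of [8] do not apply.

These losses are analytic, which suggests that much faster methods exist. However, the region in which the *path* is analytic depends on the data and may shrink as the conditioning deteriorates. This leaves the following question: how many Newton steps does the whole path require, uniformly over the data?

### 1.1 Contributions

Let $R$ bound the norm of the solutions, and let $\mu\ge0$ be the modulus of strong convexity on the ball of radius $R$. Define

$$\kappa:=\frac1{\max\{\mu,\epsilon\}},\qquad \ell:=\log\kappa,\qquad \Gamma:=\frac{\ell}{\log(2+\ell/R^2)}. \tag{1.3}$$

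We answer the question throughout the range $1\le R^2\le\ell$.

Our first contribution is an upper bound. Adaptive bisection with polynomial interpolation computes an $\epsilon$-accurate path in

$$e^{O(\Gamma)}\log^2(1/\epsilon)$$

Newton steps (Theorem 3.1). For fixed $R$, the first factor is $\kappa^{O(1/\log\log\kappa)}$. The result holds for all functions whose convexity persists in a complex tube around $\mathbb R^d$ (Definition 2.1).

Our second contribution is a lower bound of $e^{c\Gamma}$ queries, already for (1.2) (Theorem 4.1). It applies to randomized algorithms with derivative oracles of any fixed order. For $\mu=0$ and fixed $R$, the oracle complexity of (1.2) is therefore

$$\exp\Big(\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\Big).$$

This is below every power of $1/\epsilon$ and above every power of $\log(1/\epsilon)$. Once $R$ reaches $\sqrt{\log(1/\epsilon)}$, the lower bound becomes a power of $1/\epsilon$.

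The two bounds match up to the constant in the exponent and the factor $\log^2(1/\epsilon)$. Our constants are large, and we make no claim about practical running times.

### 1.2 Related Literature

**Other path methods and comparison of results.** The grid methods of Giesen et al. [7] and Ndiaye et al. [11], like the methods of [8], have guarantees polynomial in $1/\epsilon$. The closest upper bound is that of Dong, Grigas and Gupta [5]. For strongly convex problems with an analytic path, they obtain $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ gradient evaluations. Their constants depend on the analytic continuation of the particular path. Our theorems quantify how large the dependence on the instance must be.

Exponentially complicated paths are known for the Lasso [9] and for support vector machines [6]. Those examples are piecewise linear, whereas ours is analytic and has bounded features and solutions.

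**Newton methods for logistic losses.** Bach [1] introduced the Hessian stability property of the logistic loss. It gives weak dependence on conditioning for a single problem; see Marteau-Ferey, Bach and Rudi [10] and Carmon et al. [4]. Our inner solver is a version of the continuation scheme in [10]. Adaptive piecewise Chebyshev interpolation is also standard [12]. What is new is the bound on the number of pieces.

**Volume growth in dynamical systems.** We borrow from Yomdin [15] the idea of approximating an evolving curve by a polynomial and subdividing where that polynomial is small. For analytic maps, the bounds in [16, 3, 2] on local complexity growth at scale $\rho$ have order $\log\log(1/\rho)/\log(1/\rho)$. A matching bound here requires order $1/\log(1/\rho)$ for curves, independently of the dimension. Lemmas 3.4 and 3.5 provide it.

Our lower bound composes folding maps, as in Telgarsky [13], and uses a standard Gaussian argument from information-based complexity [14].

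### 1.3 Organization

Section 2 introduces the function class and the differential equation. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bound. Appendix A analyzes the inner solver.

### 1.4 Notation

Norms are Euclidean, or the induced operator norms, over $\mathbb R$ or $\mathbb C$. We write $\|g\|_Z=\sup_Z\|g\|$ for a function $g$ on a set $Z$. The letters $C,c$ denote positive absolute constants that may change from line to line.

A *Newton step* evaluates the gradients and Hessians of $f$ and $\Omega$ at one real point and solves one linear system. Complex numbers occur only in the analysis.

## 2 A Holomorphic Differential Equation for the Solution Path

**Definition 2.1.** A function $g:\mathbb R^d\to\mathbb R$ is *tube-convex* if it extends holomorphically to $\{z\in\mathbb C^d:\|\operatorname{Im}z\|<1\}$ and satisfies $\operatorname{Re}\,u^T\nabla^2g(z)u\ge0$ there for all $u\in\mathbb R^d$.

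The class contains all convex quadratics and is closed under nonnegative combinations. For $\|a\|\le1$ and $b\in\mathbb R$, it contains $e^{a^Tx+b}$ and $\log(1+e^{a^Tx+b})$. Indeed, the second derivatives $e^z$ and $1/(2+2\cosh z)$ have positive real part when $|\operatorname{Im}z|<\pi/2$.

It also contains $\log\sum_ie^{a_i^Tx+b_i}$ when $\|a_i\|\le\pi/8$. The Hessian form is then $\sum_{i<j}\pi_i\pi_j((a_i-a_j)^Tu)^2$, and the complex softmax weights satisfy $|\arg\pi_i|<\pi/4$. Other bounds on the features are handled by rescaling $x$.

**Assumption 2.2.** The functions $f$ and $\Omega$ are tube-convex, and their gradients and Hessians at $0$ have norm at most $1$. For every $\lambda\in[1,2]$, the function $F_\lambda$ has a minimizer of norm at most $R$, and $\nabla^2F_\lambda(x)\succeq\mu I$ whenever $\|x\|\le R$. Finally, $1\le R^2\le\ell$.

This assumption is in force through Section 3. It implies $R^2\le C\Gamma$ and $\ell\le e^{C\Gamma}$.

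**Lemma 2.3.** Let $g$ be tube-convex, let $x,u\in\mathbb R^d$, and let $v\in\mathbb C^d$ with $\|v\|<1$. Then

$$\big|u^T(\nabla^2g(x+v)-\nabla^2g(x))u\big|\le\frac{2\|v\|}{1-\|v\|}\,u^T\nabla^2g(x)u. \tag{2.1}$$

Consequently, $\nabla^2g(y)\preceq e^{2\|y-x\|}\nabla^2g(x)$ for real $y$. Moreover, the gradients and Hessians of $f$ and $\Omega$ at $x+v$ have norm at most $e^{C(1+\|x\|)}$ when $\|v\|\le1/16$.

*Proof.* The function $\phi(z)=u^T\nabla^2g(x+zv/\|v\|)u$ has nonnegative real part on the unit disc, and $\phi(0)$ is real. By Carathéodory's inequality, its Taylor coefficients have modulus at most $2\phi(0)$. Summing them gives (2.1). The other claims follow by integrating along segments. ∎

We add a ridge term and let it decay. For $t\in\mathbb R$, put $\eta=e^{-t}$ and

$$x(t,\lambda):=\arg\min_x\Big\{F_\lambda(x)+\frac\eta2\|x\|^2\Big\},\qquad w(t,\lambda):=(\lambda,x(t,\lambda)).$$

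These maps are real-analytic by the implicit function theorem. Comparison with a minimizer of $F_\lambda$ gives $\|x(t,\lambda)\|\le R$. Differentiating the optimality condition in $t$ gives

$$\frac{d\lambda}{dt}=0,\qquad \frac{dx}{dt}=V(t,\lambda,x):=\eta\,(\nabla^2F_\lambda(x)+\eta I)^{-1}x. \tag{2.2}$$

This is the equation of [8, Section 2] for the ridge weight, before $\eta x$ is replaced by $-\nabla F_\lambda(x)$. We use it to transport the entire curve $w(t,\cdot)$.

Along a trajectory, let $K=\nabla^2F_\lambda(x)+\eta I$ and $\nu=\eta\,x^TK^{-1}x$. Since $K\succeq\eta I$, we have $\|\partial_tx\|^2\le\nu=\partial_t\frac12\|x\|^2$. The *energy* $E(\lambda;t,t'):=\int_t^{t'}\nu$ therefore satisfies

$$E(\lambda;0,\infty)\le R^2/2,\qquad \|w(t',\lambda)-w(t,\lambda)\|\le\sqrt{(t'-t)\,E(\lambda;t,t')}. \tag{2.3}$$

We say that $\lambda$ has *expansion at most $\Theta\ge1$ on $[t,t']$* if two conditions hold:

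- the flow map of (2.2) from $t$ to $t'$ is defined and holomorphic on the open complex ball of radius $1/(16\Theta)$ about $w(t,\lambda)$;
- it maps each point $w(t,\lambda)+v$ of that ball to within $\Theta\|v\|$ of $w(t',\lambda)$.

Expansion bounds multiply over consecutive time intervals. Our final time is $T:=\log(4R/\epsilon)\ge\ell$.

**Proposition 2.4.** For every $\lambda\in[1,2]$:

(i) the expansion on $[t,t']$ is at most $\exp\big(26(t'-t+E(\lambda;t,t'))\big)$;

(ii) the expansion on $[\ell,T]$ is at most $e^{CR^2}$;

(iii) $w(0,\cdot)$ extends holomorphically to the disc of radius $c$ about $\lambda$, with derivative bounded by $C$.

*Proof.* Let $(\lambda,x)=w(t,\lambda)$, and let $(\beta,v)$ be complex with norm at most $1/16$. Write

$$\nabla^2F_{\lambda+\beta}(x+v)+\eta I=K^{1/2}(I+B)K^{1/2}.$$

By (2.1) and $\nabla^2\Omega(x)\preceq K$, every real unit vector $u$ satisfies $|u^TBu|\le\frac2{15}+\frac1{16}\cdot\frac{17}{15}<\frac14$. The real and imaginary parts of $B$ are symmetric, so $\|B\|\le1/2$ and $\|(I+B)^{-1}\|\le2$. Hence

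$$\|V(t,\lambda+\beta,x+v)\|\le2\sqrt\eta\,\|K^{-1/2}(x+v)\|\le2\sqrt\nu+\tfrac18. \tag{2.4}$$

The Schwarz lemma now gives

$$\|V(t,\lambda+\beta,x+v)-V(t,\lambda,x)\|\le(48\sqrt\nu+2)\|(\beta,v)\|\le26(1+\nu)\|(\beta,v)\|.$$

Grönwall's inequality and holomorphic dependence on initial values prove (i).

If $\mu\le\epsilon$, then $T-\ell=\log(4R)$, and (ii) follows from (i) and (2.3). Otherwise $\mu=e^{-\ell}$, and the left side of (2.4) is at most $2\eta(R+1)/\mu$. The same argument then applies with rate $96Re^{\ell-t}$, whose integral over $t\ge\ell$ is $96R$.

For (iii), note that $\|x(0,\lambda)\|\le\|\nabla F_\lambda(0)\|\le3$ and that

$$\partial_\lambda x=-(\nabla^2F_\lambda(x)+I)^{-1}\nabla\Omega(x).$$

The right side is holomorphic and bounded by $C$ on the ball of radius $1/16$ about $w(0,\lambda)$. Cauchy's existence theorem completes the proof. ∎

## 3 Interpolation and Complexity Analysis

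The algorithm interpolates $x(T,\cdot)$ and bisects an interval whenever the interpolant varies too much. It does not need to know $\mu$.

> **Algorithm 3.1** Adaptive interpolation of the solution path
>
> **Input:** $R$ and $\epsilon$. Set $k=\lceil C_1\log(1/\epsilon)\rceil$ and $\delta=100^{-k}$, where $C_1\ge10$ is a sufficiently large absolute constant. Start with $I=[1,2]$.
>
> 1. Parametrize $I$ affinely by $s\in[-1,1]$.
> 2. At each of the $k+1$ Chebyshev nodes, compute $x(T,\lambda(s))$ to within $\delta$ using Lemma A.1.
> 3. Form the interpolating polynomial $P(s)=\sum_{j=0}^kp_js^j$.
> 4. If $\sum_{j\ge1}5^j\|p_j\|\le1/16$, accept $I$ and set $\hat x=P$ on $I$. Otherwise, apply steps 1–4 to both halves of $I$.

**Theorem 3.1.** Under Assumption 2.2, Algorithm 3.1 returns an $\epsilon$-accurate solution path after at most $e^{C\Gamma}\log^2(1/\epsilon)$ Newton steps.

**Remark 3.2.** Proposition 2.4 alone gives a bound polynomial in $\kappa$. The improvement comes from (2.3), which forces each trajectory to be almost stationary for most of the time. The curve can still fold during these periods, but we show that it can only do so slowly.

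### 3.1 Periods of Low Energy

Fix an integer $\tau\ge1$, to be chosen later, and put

$$Q=e^{26(\tau+1)},\qquad q=22Q,\qquad \rho=\frac1{4000Q^2},\qquad \omega=\frac{\rho^2}{256\tau^2}.$$

A nondegenerate closed interval $I\subseteq[1,2]$ is *$t$-good* if $w(t,\cdot)$ extends holomorphically from $I$ to the open disc of radius $2|I|$ about its midpoint, with an image of diameter at most $\rho/8$. By Proposition 2.4(iii), every interval of length at most $c\rho$ is $0$-good.

We first record a crude way to propagate this property.

**Lemma 3.3.** Let $I$ be $t$-good, and let $\lambda_0\in I$ have expansion at most $\Theta$ on $[t,t']$. Every nondegenerate closed interval $J\subseteq I$ with $\lambda_0\in J$ and $|J|\le|I|/(5\Theta)$ is $t'$-good.

*Proof.* By Cauchy's estimate, $\|\partial_\lambda w(t,\cdot)\|\le\rho/(8|I|)$ within distance $|I|$ of the midpoint of $I$. The disc associated with $J$ lies in this region and within $5|J|/2$ of $\lambda_0$. On that disc, $\|w(t,\lambda)-w(t,\lambda_0)\|\le\rho/(16\Theta)$. Now compose with the flow map. ∎

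For periods of low energy, we track polynomial approximations at all precisions simultaneously. Say that $g:Z\to\mathbb C^{d+1}$ has *grade $D$* on a set $Z\subset\mathbb C$ if there are polynomials $P_j$ with

$$g=\sum_{j\ge1}P_j\ \text{ on }Z,\qquad \deg P_j\le jD,\qquad \sum_{j\ge1}q^j\|P_j\|_Z\le2q\rho. \tag{3.1}$$

The next lemma shows that a map which expands by the large factor $Q$ only doubles the grade, on the set where the image remains small.

**Lemma 3.4.** Let $\Phi$ be holomorphic on the ball of radius $1/(16Q)$ about $0$ in $\mathbb C^{d+1}$, with $\|\Phi(v)\|\le Q\|v\|$. Let $g$ have grade $D$ on $Z$. Then:

(i) $\Phi\circ g$ is defined on $Z$ and is within $\rho/8$ there of a polynomial of degree at most $2D$;

(ii) $\Phi\circ g$ has grade $2D$ on $Z'=\{\lambda\in Z:\|\Phi(g(\lambda))\|\le\rho\}$.

*Proof.* Put $r=1/(16Q)$. By (3.1), $\|g\|_Z\le2\rho<r$. Expand $\Phi(v)=\sum_{n\ge1}\Phi_n[v,\dots,v]$ in symmetric multilinear maps. Cauchy's estimate and polarization give $\|\Phi_n\|\le Qr(e/r)^n$.

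Let $\tilde P_j$ be the sum of all terms $\Phi_n[P_{j_1},\dots,P_{j_n}]$ with $j_1+\dots+j_n=j$. This is a polynomial of degree at most $jD$. Since $2eq\rho/r\le1/2$,

$$\sum_jq^j\|\tilde P_j\|_Z\le Qr\sum_{n\ge1}(2eq\rho/r)^n\le4eQq\rho\le q^2\rho/2.$$

Thus $\Phi\circ g=\sum_j\tilde P_j$ on $Z$, and $\sum_{j\ge3}\|\tilde P_j\|_Z\le\rho/(2q)$. This proves (i), with the polynomial $\tilde P_1+\tilde P_2$.

For (ii), set $P_1'=\tilde P_1+\tilde P_2$ and $P_j'=\tilde P_{j+1}$ for $j\ge2$. Then $\deg P_j'\le2jD$. By the definition of $Z'$, we have $\|P_1'\|_{Z'}\le\rho+\rho/(2q)$. Therefore

$$\sum_jq^j\|P_j'\|_{Z'}\le q\rho+\rho/2+q\rho/2\le2q\rho.\qquad∎$$

**Lemma 3.5.** Let $I$ be $t$-good and let $0<t'-t\le\tau^2$. The set $S=\{\lambda\in I:E(\lambda;t,t')\le\omega\}$ can be covered by $e^{C\tau}$ intervals that are $t'$-good.

*Proof.* Assume that $S$ is nonempty, and fix $\lambda_0\in S$. Divide $[t,t']$ into $\tau$ equal blocks with endpoints $t_0,\dots,t_\tau$, and put $w_i=w(t_i,\lambda_0)$. Let $\Phi^{(i)}(v)$ be the image of $w_{i-1}+v$ under the flow over block $i$, minus $w_i$. By Proposition 2.4(i), each $\Phi^{(i)}$ satisfies the hypothesis of Lemma 3.4.

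*Polynomial approximation.* Let $Z_0$ be the closed disc of radius $|I|$ about the midpoint of $I$, and let $g_0=w(t,\cdot)-w_0$. The Taylor term of degree $n$ of $g_0$ has norm at most $2^{-n}\rho/8$ on $Z_0$.

Put $D_0=\lceil\log_2(2q)\rceil$. Let $P_1$ collect the terms of degree at most $D_0$, and let $P_j$ collect those with degree in $((j-1)D_0,jD_0]$ for $j\ge2$. Then $\|P_1\|_{Z_0}\le\rho/4$ and $\|P_j\|_{Z_0}\le(2q)^{1-j}\rho/8$ for $j\geq 2$. So $g_0$ has grade $D_0$ on $Z_0$.

Define successively

$$g_i=\Phi^{(i)}\circ g_{i-1}\ \text{ on }Z_{i-1},\qquad Z_i=\{\lambda\in Z_{i-1}:\|g_i(\lambda)\|\le\rho\}.$$

By Lemma 3.4, $g_i$ has grade $2^iD_0$ on $Z_i$. Moreover, there are polynomials $\Pi_i$ of degree at most $D:=2^\tau D_0$ with

$$\|g_i-\Pi_i\|_{Z_{i-1}}\le\rho/8,\qquad 1\le i\le\tau. \tag{3.2}$$

For $\lambda\in I\cap Z_{i-1}$, uniqueness of trajectories gives $g_i(\lambda)=w(t_i,\lambda)-w_i$.

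*Locating $S$.* For $\lambda\in S$, inequality (2.3) gives

$$\|w(t_i,\lambda)-w_i\|\le\rho/8+2\sqrt{\tau^2\omega}=\rho/4.$$

By induction, $S\subseteq Z_\tau$. By (3.2), $S$ is then contained in

$$O=\{\lambda\in I:\|\Pi_i(\lambda)\|<\rho/2\ \text{ for all }i\}.$$

On the real line, each $\|\Pi_i\|^2$ is a real polynomial of degree at most $2D$, whatever the dimension. So $O$ is relatively open in $I$ and has at most $2\tau D+1$ components.

*Recovering good intervals.* Let $J$ be the closure of a component. Markov's inequality, applied repeatedly to linear functionals of $\Pi_i$, bounds the $n$th derivative of $\Pi_i$ on $J$ by $(2D^2/|J|)^n\rho/2$.

Let $\mathcal N\subseteq Z_0$ be the open complex neighborhood of $J$ of radius $|J|/(4D^2)$. Taylor's formula gives $\|\Pi_i\|_{\mathcal N}\le e^{1/2}\rho/2<7\rho/8$. By (3.2) and induction on $i$, we obtain $\mathcal N\subseteq Z_\tau$.

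Thus $g_\tau$ is holomorphic and bounded by $\rho$ on $\mathcal N$, and it equals $w(t',\cdot)-w_\tau$ on $J$. By Cauchy's estimate, dividing $J$ into $CD^2$ equal parts produces $t'$-good intervals. Their total number is at most $C\tau D^3\le e^{C\tau}$. ∎

### 3.2 The Number of Analytic Pieces

We now combine the two refinement lemmas with the energy budget.

**Theorem 3.6.** For a suitable $\tau\le C\ell$, the interval $[1,2]$ can be covered by $N\le e^{C\Gamma}$ intervals that are $T$-good. Moreover, every subinterval of length at most $e^{-C\ell}$ is $T$-good.

*Proof.* Divide $[0,\ell]$ into $L=\lceil\ell/\tau^2\rceil$ equal periods. Let $E_j(\lambda)$ be the energy in period $j$. Assign to $\lambda$ the labels

$$n_j=\begin{cases}0,&E_j(\lambda)\le\omega,\\ \lceil E_j(\lambda)\rceil,&E_j(\lambda)>\omega.\end{cases}$$

Since $n_j\le2E_j(\lambda)/\omega$, inequality (2.3) gives $\sum_jn_j\le R^2/\omega$. At most $2^{L+R^2/\omega}$ label sequences can therefore occur.

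Fix one sequence, and cover the parameters that have it, one period at a time. At time $0$, we need at most $C/\rho\le e^{C\tau}$ good intervals.

- If $n_j=0$, Lemma 3.5 multiplies their number by at most $e^{C\tau}$.
- If $n_j\ge1$, divide each interval into $\lceil5e^{26(\tau^2+n_j)}\rceil\le e^{C\tau^2n_j}$ equal parts. Keep the parts containing a parameter with the given labels. They are good by Proposition 2.4(i) and Lemma 3.3.

Passing from time $\ell$ to time $T$ costs a further factor $e^{CR^2}$, by Proposition 2.4(ii) and Lemma 3.3. Summing over label sequences gives

$$\log N\le C\Big(L\tau+\frac{\tau^2R^2}{\omega}\Big)\le C\Big(\frac\ell\tau+R^2e^{C_2\tau}\Big)$$

for an absolute constant $C_2$.

Put $u=\ell/R^2\ge1$ and choose $\tau=\max\{1,\lfloor\log u/(2C_2)\rfloor\}$. Then $\ell/\tau\le C\Gamma$, and

$$R^2e^{C_2\tau}\le CR^2\sqrt u\le\frac{CR^2u}{\log(2+u)}=C\Gamma.$$

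For the last assertion, every parameter has expansion at most $e^{C\ell}$ on $[0,T]$. Apply Lemma 3.3 within a $0$-good interval of length $c\rho\ge e^{-C\ell}$. ∎

### 3.3 Computational Guarantee

We use two standard facts, both of which extend to vector-valued polynomials by taking linear functionals. The Lebesgue constant of $k+1$ Chebyshev nodes is at most $k+1$. By Bernstein's growth inequality, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $21^k$ on $|s|\le10$.

*Proof of Theorem 3.1.* Put $\eta=e^{-T}=\epsilon/(4R)$.

*Accepted intervals are accurate.* If $I$ is accepted, then $\|P(s)-p_0\|\le1/16$ for complex $|s|\le5$. Also, $\|P\|\le R+1$ on $[-1,1]$. By Lemma 2.3, the residual

$$g(s)=\nabla F_{\lambda(s)}(P(s))+\eta P(s)$$

is holomorphic and bounded by $G=e^{CR}$ on $|s|\le5$, and has norm at most $G\delta$ at the nodes.

Its Taylor polynomial of degree $k$ approximates it on $[-1,1]$ to within $G5^{-k}/4$. Bounding that polynomial through its values at the nodes gives

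$$\|g\|_{[-1,1]}\le(k+2)G5^{-k}\le\epsilon/2.$$

The last step holds for large $C_1$, because $1\le R\le\log(1/\epsilon)$. Since $\eta(R+1)\le\epsilon/2$, the output is $\epsilon$-accurate on $I$.

*A condition for acceptance.* Suppose that $I$ meets a $T$-good interval $I'$ with $|I'|\ge50|I|$. The disc $|s|\le100$ lies inside the disc associated with $I'$. By the identity theorem, the extension from $I'$ agrees with $x(T,\cdot)$ on $I$.

Let $S(s)=\sum_{j\le k}c_js^j$ be its Taylor polynomial. Then $\|c_j\|\le100^{-j}/16$ for $j\ge1$, and the remainder on $[-1,1]$ is at most $\delta$. Hence $\|P-S\|$ is at most $2\delta$ at the nodes, and at most $2(k+1)21^k\delta$ on $|s|\le10$. Cauchy's estimate yields

$$\sum_{j\ge1}5^j\|p_j\|\le\frac1{16\cdot19}+2(k+1)(0.21)^k\le\frac1{16}.$$

So $I$ is accepted.

*Counting steps.* A rejected interval of length $h$ meets some interval of the cover in Theorem 3.6, which must be shorter than $50h$. Each such interval meets at most $52$ dyadic intervals of length $h$. Thus at most $52N$ intervals are rejected at each depth.

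By the last assertion of Theorem 3.6, the depth is at most $C\ell$. By Lemma A.1, processing one interval takes $C(k+1)(RT+k)\le CR\log^2(1/\epsilon)$ Newton steps. The total is at most

$$CN\ell R\log^2(1/\epsilon)\le e^{C\Gamma}\log^2(1/\epsilon).\qquad∎$$

## 4 A Lower Bound for Re-Weighted Logistic Regression

An *oracle of order $p$* returns the values and all derivatives up to order $p$ of $f$ and $\Omega$ at a real point. We place no restriction on the query points, on the computation between queries, or on the form of the output.

**Theorem 4.1.** Fix $p\ge2$. Suppose that $\kappa\ge\kappa_0(p)$ and $1\le R^2\le\ell$. For every randomized algorithm that makes at most $e^{c\Gamma}$ queries to an oracle of order $p$, there is an instance of (1.2) satisfying Assumption 2.2 on which it returns an $\epsilon$-accurate path with probability at most $1/10$.

We first construct a path that visits exponentially many separated points. We then hide an independent unknown near each of a large subset of these points.

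Write $\operatorname{sp}(u)=\log(1+e^u)$ and $\psi(u)=\operatorname{sp}(u)+\operatorname{sp}(-u)$. Then

$$\psi'(u)=\tanh(u/2),\qquad \psi''(u)\ge\tfrac12e^{-|u|},\qquad \psi(u)+bu=(1+b)\operatorname{sp}(u)+(1-b)\operatorname{sp}(-u). \tag{4.1}$$

Signs can be absorbed into the features. Any two convex combinations of functions $\operatorname{sp}(a^Tx)$ with $\|a\|\le1$ therefore form an instance of (1.2).

### 4.1 An Oscillating Path

Let $n$ be a large integer, let $d=4n$, and let $r_*$ be a small absolute constant. Put

$$r=\min\Big\{r_*,\frac R{4\sqrt n}\Big\},\quad \zeta=10^{-5},\quad \gamma=\frac{r^2}{1728(1-\zeta)},\quad \chi=2-\frac{3r^2}{128},\quad \xi=\frac{11}{16}(1-\zeta)r.$$

With the convention $x_{d+1}=0$, define

$$U(x)=\psi(x_1)+\sum_{i=1}^d\gamma^{2i-2}\Big[\psi\Big(\frac{x_i}2+\gamma x_{i+1}\Big)+\chi\,\psi\Big(\frac{x_i}4-\gamma x_{i+1}\Big)\Big].$$

By (4.1), the functions $U+7\xi x_1$ and $U-5\xi x_1$ are nonnegative combinations of logistic losses with the same total weight. The first plus $\lambda$ times the second equals $(1+\lambda)U_\lambda$, where

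$$U_\lambda(x)=U(x)-\theta(\lambda)\xi x_1,\qquad \theta(\lambda)=\frac{5\lambda-7}{1+\lambda}.$$

Note that $\theta$ maps $[1,2]$ onto $[-1,1]$. The inequality $(v_i/2+\gamma v_{i+1})^2+(v_i/4-\gamma v_{i+1})^2\ge9v_i^2/32$ shows that $\nabla^2U$ is positive definite, and that

$$\nabla^2U(x)\succeq mI\quad\text{for }\|x\|\le R,\qquad m:=e^{-R}\gamma^{2d}/8. \tag{4.2}$$

**Lemma 4.2.** For every $\lambda\in[1,2]$, the function $U_\lambda$ has a minimizer $ry(\lambda)$ with $y(\lambda)\in[-1,1]^d$. For every $\sigma\in\{-1,1\}^n$, there is $\lambda_\sigma\in[1,2]$ such that

$$\sigma_j\,y_{4j-3}(\lambda_\sigma)\in[0.45,0.55],\qquad j=1,\dots,n.$$

*Proof.* Let $\mathsf T_j$ denote the Chebyshev polynomials, so $\mathsf T_3(y)=4y^3-3y$. Take $x=ry$ with $y\in[-1,1]^d$. The expansion $\tanh z=z-z^3/3+O(z^5)$ gives

$$\begin{aligned}
\psi'\big(\tfrac{x_i}2+\gamma x_{i+1}\big)-\chi\psi'\big(\tfrac{x_i}4-\gamma x_{i+1}\big)&=-\tfrac{r^3}{1024}\mathsf T_3(y_i)+\tfrac32\gamma ry_{i+1}+O(r^5),\\
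\tfrac12\psi'\big(\tfrac{x_i}2+\gamma x_{i+1}\big)+\tfrac\chi4\psi'\big(\tfrac{x_i}4-\gamma x_{i+1}\big)&=\tfrac3{16}ry_i+O(r^3),
\end{aligned}$$

with absolute implied constants. Consequently, for $1\le i<d$,

$$\begin{aligned}
\frac{16}{11r}\,\partial_1U_\lambda&=y_1-(1-\zeta)\theta+O(r^2),\\
\frac{16}{27r\gamma^{2i}}\,\partial_{i+1}U_\lambda&=y_{i+1}-(1-\zeta)\mathsf T_3(y_i)+O(r^2).
\end{aligned}$$

Choose $r_*$ so that the error terms are at most $\zeta$. The map sending $y$ to $y$ minus this rescaled gradient then takes the cube into itself. Brouwer's theorem gives a fixed point $y(\lambda)$, and $ry(\lambda)$ is the unique minimizer. It is continuous in $\lambda$ and satisfies

$$|y_1-\theta|\le2\zeta,\qquad |y_{i+1}-\mathsf T_3(y_i)|\le2\zeta.$$

Since $\mathsf T_3$ is $9$-Lipschitz on $[-1,1]$, we obtain $|y_{i+4}-\mathsf T_{81}(y_i)|\le1640\zeta<0.1$. The polynomial $\mathsf T_{81}$ attains both $1$ and $-1$ on each of the intervals $\pm[0.45,0.55]$, because $81\cdot0.1>2\pi$.

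Suppose that $y_i$ attains both $0.55$ and $-0.55$ on an interval of parameters. For either sign $\sigma_j$, there is a subinterval on which $\sigma_jy_i$ has range exactly $[0.45,0.55]$. On that subinterval, $y_{i+4}$ again attains both $0.55$ and $-0.55$. Starting from $i=1$, induction proves the claim. ∎

### 4.2 Hiding Information in the Sample Weights

There is a set $\mathcal C\subset\{-1,1\}^n$ of size $M=\lfloor e^{n/20}\rfloor$ with $|\sigma^T\sigma'|\le n/2$ for all distinct members. Indeed, a random pair violates this condition with probability at most $2e^{-n/8}$, and a union bound applies.

With $e_i$ denoting the coordinate vectors, define

$$a_\sigma=\frac1{4rn}\sum_{j=1}^n\sigma_je_{4j-3},\qquad \alpha_l=\frac{(-1)^{n-l}}{2^n}\binom nl,\qquad \varphi(u)=\sum_{l=0}^n\alpha_l\,\psi\big(\sqrt{l/n}\,u\big).$$

For large $n$, we have $\|a_\sigma\|=1/(4r\sqrt n)\le1$. Also, $\sum_l\alpha_l=0$ and $\sum_l|\alpha_l|=1$. For $z\in\mathbb R^{\mathcal C}$, put

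$$h_z(x)=\sum_{\sigma\in\mathcal C}z_\sigma\,\varphi(a_\sigma^Tx).$$

**Lemma 4.3.** Suppose that $\|x^\sigma-ry(\lambda_\sigma)\|\le r/100$ for each $\sigma\in\mathcal C$. Then every $z$ satisfies

$$\max_{\sigma\in\mathcal C}\|\nabla h_z(x^\sigma)\|\ge e^{-Cn}\|z\|_\infty.$$

*Proof.* With $b_j=(2j-1)^2\pi^2$, the partial fraction expansion of $\tanh$ gives

$$\partial_u\psi(\sqrt v\,u)=\sum_{j\ge1}\frac{4vu}{vu^2+b_j}.$$

Taking the $n$th finite difference in $v$, with step $1/n$, yields

$$|\varphi'(u)|=\frac{4\,n!}{(2n)^n}\,|u|^{2n-1}\sum_{j\ge1}\frac{b_j}{\prod_{l=0}^n(b_j+lu^2/n)}.$$

So there is a number $A_n\ge e^{-Cn}$ such that

$$1.002^{-n-1}A_n|u|^{2n-1}\le|\varphi'(u)|\le A_n|u|^{2n-1}\qquad\text{for }|u|\le0.14.$$

By Lemma 4.2, $a_\sigma^Tx^\sigma\in[0.11,0.14]$, while $|a_{\sigma'}^Tx^\sigma|\le0.0775$ for $\sigma'\ne\sigma$. It follows that

$$|\varphi'(a_\sigma^Tx^\sigma)|\ge e^{-Cn},\qquad |\varphi'(a_{\sigma'}^Tx^\sigma)|\le2^{1-n}|\varphi'(a_\sigma^Tx^\sigma)|.$$

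Choose $\sigma$ with $|z_\sigma|=\|z\|_\infty$. All the vectors $a_{\sigma'}$ have the same norm, which is at least $1/(4\sqrt n)$. Since $M2^{1-n}\le1/2$, the term indexed by $\sigma$ in $\nabla h_z(x^\sigma)$ has at least twice the combined norm of the others. ∎

### 4.3 Query Complexity

*Proof of Theorem 4.1.* Take $n=\lfloor c_1\Gamma\rfloor$ for a small absolute constant $c_1$. This integer is large when $\kappa_0$ is large.

Since $n\le\ell$, we have $\log(1/r)\le C\log(2+\ell/R^2)$. Also, $R\le\ell/2$. For any prescribed absolute constant $C_3$, a sufficiently small $c_1$ therefore ensures

$$\max\{\mu,\epsilon\}=e^{-\ell}\le e^{-R}r^{C_3n}. \tag{4.3}$$

We take $C_3$ large enough for the three uses of (4.3) below.

*The instances.* Let $\beta=mr/(800M)$ and

$$H(x)=\sum_{\sigma\in\mathcal C}\sum_{l=0}^n|\alpha_l|\,\psi\big(\sqrt{l/n}\,a_\sigma^Tx\big).$$

Define

$$f_z=\frac{U+7\xi x_1+\beta(H+h_z)}W,\qquad \Omega=\frac{U-5\xi x_1+\beta H}W.$$

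Here $W\le10$ is the total weight of the logistic losses in either numerator. It is the same for both and independent of $z$, because $\sum_l\alpha_l=0$. If $\|z\|_\infty\le1$, all weights are nonnegative, so this is an instance of (1.2).

For such $z$, the gradient of $WF_\lambda/(1+\lambda)$ differs from $\nabla U_\lambda$ by at most $2\beta M=mr/400$ everywhere. We also have $\|ry(\lambda)\|\le2r\sqrt n\le R/2$. By (4.2) and convexity, the outward radial derivative of $U_\lambda$ is at least $mr/100$ at every point at distance at least $r/100$ from $ry(\lambda)$.

It follows that $F_\lambda$ has a minimizer within $r/100$ of $ry(\lambda)$. By (4.3), $5\epsilon\le mr/400$, so every point with $\|\nabla F_\lambda\|\le\epsilon$ lies in the same ball. Again by (4.3), $\nabla^2F_\lambda\succeq(m/5)I\succeq\mu I$ on the ball of radius $R$. Thus Assumption 2.2 holds.

*An accurate path nearly determines $z$.* Put $\varsigma=1/(10\sqrt M)$. Suppose that one path $\hat x$ is $\epsilon$-accurate for both $z$ and $z'$ in $[-1,1]^{\mathcal C}$. Subtracting the two gradients gives $\beta\|\nabla h_{z-z'}(\hat x(\lambda_\sigma))\|\le20\epsilon$ for all $\sigma$. Lemma 4.3 and (4.3) then give

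$$\|z-z'\|\le20\sqrt M\,e^{Cn}\epsilon/\beta\le\varsigma/10. \tag{4.4}$$

*Few queries do not determine $z$.* Draw $z\sim\mathcal N(0,\varsigma^2I)$ and fix the random seed of the algorithm. With probability at least $0.99$, we have $\|z\|_\infty\le1$. For other values of $z$, we still answer queries by the formulas above and stop the algorithm at its query budget.

Each answer is affine in $z$ and reveals at most $(d+1)^p$ linear measurements of it. Suppose that fewer than $M/(d+1)^p$ queries are made. Then some unit vector is orthogonal to all the measurements. Conditioning on the measurements one at a time shows that, given the transcript, the component of $z$ along this vector still has law $\mathcal N(0,\varsigma^2)$.

The output is determined by the transcript. By (4.4), success with $\|z\|_\infty\le1$ confines this component to an interval of length $\varsigma/10$. That event has probability at most $0.04$.

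Averaging over seeds, some $z\in[-1,1]^{\mathcal C}$ has success probability at most $0.04/0.99<1/10$. Finally, $M/(d+1)^p>e^{c\Gamma}$ when $\kappa\ge\kappa_0(p)$. ∎

**Remark 4.4.** The same exponent governs the length of the exact path. Let $\mu>0$ be sufficiently small and take $\kappa=1/\mu$.

Each good interval contributes length at most $\rho/8$. Letting $\epsilon\to0$ in Theorem 3.6 and using lower semicontinuity of length shows that the exact path has length at most $e^{C\Gamma}$.

Conversely, the proof of Lemma 4.2 gives $2^{n-1}$ disjoint parameter intervals on which the coordinate $x_{4n-3}$ attains both $0.55r$ and $-0.55r$. This path has length at least $e^{c\Gamma}$, although it uses only $O(n)$ distinct data points. Any $\epsilon$-accurate piecewise polynomial approximation of it, with $\epsilon\le\mu$, needs at least $2^{n-1}$ coefficients, even if the data are given explicitly.

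## 5 Conclusion

For tube-convex objectives with bounded solutions, the whole solution path can be computed with a number of Newton steps that is subpolynomial in both the condition number and the inverse accuracy. Re-weighted logistic regression shows that the exponent $\Gamma$ is optimal up to a constant factor. We leave open the best constant in the exponent and the extension to several parameters.

## Appendix A. The Inner Solver

The following scheme is essentially that of [10]. We include a proof under our assumptions.

**Lemma A.1.** For fixed $\lambda\in[1,2]$ and $\delta\in(0,1)$, a point within $\delta$ of $x(T,\lambda)$ can be computed with $C(RT+\log(1/\delta))$ Newton steps.

*Proof.* Write $x(t)=x(t,\lambda)$, and let $K(t)$ be the regularized Hessian at $x(t)$. Define

$$\operatorname{err}(t,y)=e^{t/2}\|K(t)^{1/2}(y-x(t))\|\ge\|y-x(t)\|.$$

Suppose that $\operatorname{err}(t,y)\le1/32$. By (2.1), the regularized Hessians on the segment from $x(t)$ to $y$ lie between $\frac{29}{31}K(t)$ and $\frac{33}{31}K(t)$. Let $K_y$ be the one at $y$, and let $\bar K$ be their average over the segment. A Newton step for the regularized problem gives

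$$y^+-x(t)=K_y^{-1}(K_y-\bar K)(y-x(t)).$$

It therefore multiplies the error by at most $4/29<1/4$.

Along the trajectory, $\|\dot x\|\le R$ and $e^{t/2}\|K^{1/2}\dot x\|=\sqrt\nu\le R$. For $h\le1/(200R)$, Lemma 2.3 gives $K(t+h)\preceq e^{1/100}K(s)$ for all $s\in[t,t+h]$. Hence

$$\operatorname{err}(t+h,y^+)\le1.01\Big(\frac1{128}+\frac1{200}\Big)<\frac1{32}.$$

Start at $t=-\log128$ with $y=0$. There $\|x(t)\|\le3/128$ and $K(t)\preceq132I$, so the error is below $1/32$. Alternating Newton steps with increases of $t$ reaches $T$ in $O(RT)$ steps. A further $\lceil\log_4(1/\delta)\rceil$ steps at $t=T$ give the required accuracy. ∎
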